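# Updating the Q_n Estimator in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust monitoring of a time series calls for a new scale estimate after every observation. We show that the exact Q_n and Hodges-Lehmann estimators of a moving window of width n can be updated deterministically in worst case time O(n^{1−ε}), for some ε > 0 and arbitrary real data. A randomized version is always correct and takes time O(n^{0.9946}) with high probability. Both use superlinear space. The best previous worst case bound was O(n). We also show that the expected amortized time O(log n) claimed for an earlier algorithm with a buffer of linear size fails for Gaussian noise. With a larger buffer we prove the expected amortized bound O(√n log n) for all independent and identically distributed data.

## 1 Introduction

An automatic monitoring system has to tell real changes in a signal from noise and artifacts. For this it needs current estimates of level and variability which outliers cannot corrupt. The Q_n scale estimator of Rousseeuw and Croux (1993) and the Hodges-Lehmann location estimator (HL) are both robust and statistically efficient. However, each is an order statistic of quadratically many pairs, and linearly many of these pairs change whenever the window moves.

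Nunkesser, Schettlinger and Fried (2008), building on Smid (1991), keep a buffer of O(n) candidates around the current solution, where n is the window width. Their Theorem 1 asserts expected amortized update time O(log n) for a constant signal with stationary noise. Their worst case is O(n log n). Cafaro et al. (2021) reduced the worst case to O(n). The recent algorithm of Nunkesser (2026) is faster in experiments, but also spends linear time or more. We know of no exact algorithm for arbitrary data with a smaller exponent.

In this paper we remove all assumptions on signal and noise and break the linear bound. We obtain deterministic worst case update time O(n^{1−ε}), and time O(n^{0.9946}) with high probability. For the stationary case we show that the O(log n) claim is incorrect: with a buffer of linear size, the 2008 algorithm needs expected amortized time Ω(n) on independent Gaussian noise. A buffer of adaptive size achieves O(√n log n) for all independent and identically distributed (i.i.d.) data.

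Our worst case bounds use the data structure for thin matrix products of Alman and Vassilevska Williams (2026), improved by Majdoddin (2026). Cutting a matrix of sums into small boxes and comparing differences instead of sums goes back to Fredman (1976) and Grønlund and Pettie (2018). Chan, Vassilevska Williams and Xu (2022) reduced real 3SUM to counting problems in this way, and Chan et al. (2026) gave a deterministic subquadratic algorithm for it. Those reductions work offline. Here we need to select by rank, for queries which are not known in advance.

Section 2 develops the algorithms. Section 3 compares them with the earlier buffer method and with the 3SUM problem. Section 4 concludes.

## 2 Sublinear update algorithms for the Q_n and the HL estimator

At time t the window consists of the observations x_i with t−n < i ≤ t. Up to a correction factor, which we ignore, the Q_n is the k′th smallest of the distances |x_i − x_j|, i < j, where $k'=\binom{\lfloor n/2\rfloor+1}{2}$. The HL estimator is the median of the (x_i + x_j)/2, i ≤ j. An *update* moves the window by one step and returns the new estimate.

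Observations are only added, subtracted and compared, apart from the final scaling. All other operations are on words of O(log n) bits. The notation Õ hides polylogarithmic factors. We start with a variant of Lemma 1 of Nunkesser et al. (2008).

**Lemma 1.** *Let X be the multiset of observations in the window at time t. Put Y = −X and Z = ∅ for the Q_n. Put Y = X and Z = {2x : x ∈ X} for the HL estimator. Each estimator is determined by at most two order statistics, of ranks depending only on n, of the multiset union M_t of X + Y and Z.*

*Proof.* The multiset X + (−X) consists of the distances, their negatives and n zeros. So the Q_n has rank $k'+n+\binom n2$ in it. In the second case M_t contains two copies of x_i + x_j for each pair i ≤ j. □

We therefore fix k and maintain the kth smallest element θ_t of M_t. We store X, Y and Z in balanced trees with access by rank.

We repeatedly use the following *halving search*, which follows Johnson and Mizoguchi (1978). Suppose we have ℓ sorted lists of polynomial total length and a test which compares any given value with an unknown θ. In each list, consider the interval of elements not yet placed relative to θ. Take its middle element, weighted by the length of the interval, and test the weighted median of these elements. This finds θ or places at least a quarter of the remaining elements. After O(log n) rounds we know θ or its position in every list. A round takes ℓ list accesses, one test and O(ℓ) further time. In particular, any order statistic of X + Y or M_t can be computed from scratch in time O(n log n), since a test then amounts to merging sorted lists.

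The second tool is quoted from the literature.

**Lemma 2.** *An N × D and a D × N integer matrix with entries of absolute value N^{O(1)} can be preprocessed deterministically in time O(N²/D^γ), so that any entry of their product can then be computed deterministically in time O(D^q). This holds*

*(a) for D ≤ N^{0.1} and every fixed q > 0, with some γ = γ(q) > 0 (Alman and Vassilevska Williams (2026), Theorem 3);*

*(b) for D^{14} ≤ N, with γ = 0.077 and q = 0.421 (Majdoddin (2026), Theorem A).*

### 2.1 Selection in Boxes

Let u be a large power of two. Let a_1 < … < a_u and b_1 < … < b_u be given, with all sums a_i + b_j distinct. For a power of two g ≤ u, cut both lists into groups of g consecutive elements. A group I of rows and a group J of columns form a *box* (I, J) of g² sums.

We call a constant α ∈ (0,1) *attainable* if, for a suitable g = g(u) ≥ u^α, all such lists can be preprocessed in time Õ(u^{2−α}) so that the rth smallest sum of any box can be returned in time Õ(g u^{−α}), for any r. Thus a query takes less time than reading one row of its box.

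Both constructions below rest on Fredman's observation

$$a_{i'}+b_{j'}\le a_i+b_j\iff a_{i'}-a_i\le b_j-b_{j'}.\tag{1}$$

The first one sorts these differences into buckets, as Matoušek (1991) does for dominance counting. It then finds approximate medians from the first two moments of the ranks.

**Lemma 3.** *Some α > 0 is attainable deterministically.*

*Proof.* Take γ from Lemma 2(a) for q = 1/42, and fix an integer h ≥ max{4, 1/(10γ)}. Let f be the largest power of two with f^{211h} ≤ u, and put

g = f^h, N = u/g, D = g^{21}.

Then D ≤ N^{0.1}. We address the sums in a box by their *positions* in {1,…,g}². In a given box, p ≼ p′ means that the sum at p is at most the sum at p′.

*Buckets.* Fix positions p ≠ p′. By (1), deciding p ≼ p′ in the box (I, J) means comparing a number which depends only on I with one which depends only on J. These two numbers differ, since the sums are distinct. Sort all 2N such numbers and cut them into at most g⁵ consecutive buckets of size at most ⌈2N/g⁵⌉.

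Call (I, J) *bad* if its two numbers share a bucket for some p ≠ p′. There are at most g⁴N⌈2N/g⁵⌉ = O(N²/g) bad boxes. We list them from the buckets, sort each one completely, and store the results in a search tree. This takes time Õ(N²g) = Õ(u²/g) and settles all queries to bad boxes. In every other box, each comparison is determined by the two bucket numbers.

*Moments.* Fix a complete f-ary tree of depth 2h whose leaves are the g² positions, and identify each node with its set of leaves. Let ρ_P(p) be the rank of p within the node P under ≼. For a child C of P, a pivot v ∈ P ∪ {±∞} and e ∈ {0,1,2}, define

$$\mu_e(C,v)=\sum_{p\in C,\ p\preceq v}\rho_P(p)^e .$$

This is the number of tuples (p, p_1, …, p_e) ∈ C × P^e with p ≼ v and p_1, …, p_e ≼ p. There are at most g⁶ tuples, and the condition on each involves at most three comparisons.

On boxes which are not bad, the indicator of this condition is an inner product of length at most g^{15}. The vector of I is the unit vector marking its triple of bucket numbers. The vector of J lists the outcome of the condition for each possible triple, with arbitrary 0/1 values where a bucket is shared. We concatenate these vectors over all tuples. Then μ_e(C,v) is the entry (I, J) of a product of an N × D and a D × N matrix with entries 0 and 1.

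Since h is constant, there are O(fg²) triples (e, C, v). Writing down all matrices takes time Õ(fg²ND) = Õ(ug^{23}). Preprocessing them takes time

O(fg²N²/D^γ) = O(u² f^{1−21γh}) = O(u²/f).

Afterwards each μ_e(C,v) is available in time O(D^{1/42}) = O(√g).

*Selection.* We find the position of rank r within a node P recursively. The root gives the required answer, and leaves are trivial. At an inner node we maintain v_−, v_+ ∈ P ∪ {±∞} with ρ_P(v_−) < r < ρ_P(v_+). Initially these are −∞ and +∞, with ranks 0 and |P|+1.

Call the s positions of P strictly between v_− and v_+ *candidates*. Their ranks are consecutive integers with mean c = (ρ_P(v_−) + ρ_P(v_+))/2. Hence the mean of (ρ_P − c)² over the candidates is (s²−1)/12.

For each child C, form μ_e(C,v_+) − μ_e(C,v_−) for e = 0, 1, 2, and remove the term of v_+ if v_+ ∈ C. This gives the number s_C of candidates in C and their sum of (ρ_P − c)². Choose a child with s_C > 0 in which the mean of (ρ_P − c)² is at most s²/12. Its median candidate p has rank μ_0(C,v_−) + ⌈s_C/2⌉ within C, so one recursive call finds it.

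At least half of the candidates in C have ranks at least as far from c as ρ_P(p). Therefore

|ρ_P(p) − c| ≤ s/√6.

We compute ρ_P(p) by summing μ_0(C′,p) over the children C′ of P. If it equals r, we return p. Otherwise p replaces v_− or v_+, and at most s/2 + s/√6 < 0.91s candidates remain.

A call thus has O(log g) rounds, each with O(f) product queries and one recursive call. The depth is constant, so the query time is Õ(f√g). This is Õ(g/f) because h ≥ 4. The total preprocessing time is Õ(u²/f), and f = Θ(u^{1/(211h)}). Hence α = 1/(211h) is attainable. □

Randomization gives an explicit exponent. We hash sparse vectors as in Cormode and Muthukrishnan (2005) and isolate rows by random subsets as in Valiant and Vazirani (1986).

**Lemma 4.** *With randomized preprocessing, α = 0.0055 is attainable in the following sense. The preprocessing bound always holds and all answers are correct. For any fixed c, with probability at least 1 − u^{−c} all queries meet the time bound.*

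*Proof.* Let λ = 2 log₂ u. Let D be the largest power of two with D^{14} ≤ u, and g the largest power of two with 2g²λ² ≤ D.

*Weighted ranks.* Fix weights w: {1,…,g} → {0,…,g} on the rows of a box, the same for all boxes. Let R_w(i,j) be the total weight of the sums which lie in the box of a_i + b_j and are at most a_i + b_j. For w ≡ 1 this is the rank within the box.

Sort the 2ug differences a_{i′} − a_i and b_j − b_{j′} taken within groups, putting differences of the a's first in case of ties. Encode each difference by its place in this order, written with λ bits. Then (1) holds exactly if, for some string z, the code of a_{i′} − a_i starts with z0 and the code of b_j − b_{j′} starts with z1. Such a z is unique.

Let U_i(z) be the total weight of the i′ with the first property, and V_j(z) the number of j′ with the second. Then

$$R_w(i,j)=\sum_z U_i(z)V_j(z).$$

Both vectors are nonnegative and have at most gλ nonzero entries.

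Identify the Õ(ug) strings which occur with consecutive positive integers. Map them to {1,…,D} by a uniformly random function φ. For fixed e and e′, the numbers

$$G_{ee'}(i,j)=\sum_{\varphi(z)=\varphi(z')}z^e\,(z')^{e'}\,U_i(z)V_j(z')$$

are the entries of a product of a u × D and a D × u matrix. Moreover,

$$G_{20}-2G_{11}+G_{02}=\sum_{\varphi(z)=\varphi(z')}(z-z')^2\,U_i(z)V_j(z').$$

If this quantity vanishes, no term with z ≠ z′ contributes, which certifies G_{00} = R_w. For each (i,j) it vanishes with probability at least 1 − g²λ²/D ≥ 1/2.

We apply Lemma 2(b) to these four products for O(log u) independent functions φ. This takes time Õ(u²/D^{0.077}), including the construction of the matrices. With probability 1 − u^{−c′}, for any desired constant c′, all u² values of R_w can then be obtained and certified in time Õ(D^{0.421}) each. A value without a certificate is computed directly.

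We prepare the following weights. One is w ≡ 1. In addition, for each of O(log u) *rounds* and each ℓ = 1,…,log₂(2g), we draw an independent set S containing every row independently with probability 2^{−ℓ}. For each S we prepare w(ν) = 1_S(ν) and w(ν) = ν·1_S(ν).

*Selection.* Given a box and r, call its sums of rank at most r *low* and the others *high*. We maintain the largest low sum v_− and the smallest high sum v_+ found so far, initially −∞ and +∞. To *inspect* a row, we find its last low and first high sum by binary search with R_1, and improve v_− and v_+ if possible.

Let m_ν be the number of sums in row ν strictly between v_− and v_+. Call the row *active* if m_ν > 0. For each prepared w, we obtain Σ w(ν)m_ν by subtracting the weighted ranks of v_+ and v_− and removing the weight of v_+ itself, if it is finite. The weighted ranks of ±∞ are precomputed constants.

In a round we compute, for each of its sets S, the quotient

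$$\sum_{\nu\in S}\nu\, m_\nu\Big/\sum_{\nu\in S}m_\nu .$$

If it is defined and is a row number, we inspect that row. In particular, if S contains exactly one active row, this row is inspected.

Let L and H be the sets of rows with a low, respectively high, sum strictly between v_− and v_+. These sets never grow. Suppose that s > 0 rows are active at the start of a round and that |L| ≥ |H|; the other case is symmetric. Consider the ⌈|L|/2⌉ ≥ s/4 rows of L whose last low sums are largest. Inspecting any of them at least halves |L|, and so reduces |L| + |H| by at least a quarter.

One set of the round has density π ∈ (1/(4s), 1/(2s)]. It contains one of these rows and no other active row with probability at least

(s/4) π (1−π)^{s−1} ≥ 1/32.

This holds conditionally on all earlier rounds. By a Chernoff bound, O(log u) rounds leave no active row with probability 1 − u^{−c′}, and then v_− is the answer. We check that v_− has rank r, and sort the box if it does not.

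There are only u² possible queries, so a union bound covers all of them and all prepared weights. The query time is Õ(D^{0.421}) = Õ(gD^{−0.079}) and the preprocessing time is Õ(u²D^{−0.077}). Since D = Θ(u^{1/14}), we may take α = 0.077/14 = 0.0055. □

### 2.2 Online Algorithm

We retain the idea of a buffer around the solution. However, we make it wide enough to last for u updates on any data, and we never list its elements.

To remove ties, we replace x_i ∈ X by (x_i, n(i mod n)), y_j ∈ Y by (y_j, j mod n), and 2x_i ∈ Z by (2x_i, −1−(i mod n)). Pairs are added componentwise and compared lexicographically. All elements of M_t are now distinct, and the first component of θ_t is unchanged. Lemmas 3 and 4 apply to such pairs, since they only add, subtract and compare the data.

Let α be attainable and let u ≤ n/3 be a power of two. We divide time into *phases* of u updates. The *core* of a phase consists of the last m = u(⌊n/u⌋ − 2) observations received before the preceding phase began. It stays in the window throughout both phases.

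Fewer than 3u observations of a window lie outside the core. So at most n² − m² + n ≤ 7un elements of M_t are not among the m² core sums x_i + y_j. They form O(u) sorted *outer lists*, each accessible in time O(log n):

- x_i + Y, for each i outside the core;
- the core part of X shifted by y_j, for each j outside the core;
- the list Z.

The *range* of a submatrix is the interval from its smallest to its largest entry.

**Preparation of a phase**

1. Sort the core parts of X and Y. Compute the core sums β_− and β_+ of ranks k − 7un and k. A rank below 1 gives −∞, and a rank above m² gives +∞.
2. Regard the sorted m × m matrix of core sums as cut into u × u *tiles*. By binary search in each row of tiles, find the tiles whose range meets [β_−, β_+]. They form the buffer.
3. Record the number of sums in tiles lying entirely below β_−.
4. Preprocess each buffer tile for selection in its boxes.

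**Comparison of a value v with θ_t**

1. If v < β_−, report v < θ_t. If v > β_+, report v > θ_t. Otherwise continue.
2. In each row of boxes of each buffer tile, find by binary search the boxes entirely below v and the boxes whose range contains v.
3. Locate v by binary search in each box of the latter kind, using box selection, and in each outer list.
4. Together with the recorded number, this gives the numbers of elements of M_t which are < v and ≤ v. Compare them with k.

**Update**

1. Update the trees, and carry out a 1/u share of the preparation of the next phase.
2. For each row of boxes in each buffer tile, take the sorted list of box minima and that of box maxima. Run a halving search on these lists. Unless it finds θ_t, it identifies the boxes whose range contains θ_t.
3. Run a halving search on the outer lists and these boxes, accessing each box as a sorted list through box selection. Return θ_t.

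Spreading the preparation over a phase is the global rebuilding technique of Overmars (1983). The first phase uses the last m observations of the initial window as its core and is prepared during initialization.

**Theorem 1.** *For arbitrary real data, the Q_n and the HL estimator of a moving window can be maintained exactly*

*(a) deterministically, in worst case time O(n^{1−ε}) per update for an absolute constant ε > 0;*

*(b) by a randomized algorithm which is always correct and in which each update takes time O(n^{0.9946}) with probability at least 1 − n^{−c}, for any fixed c.*

*More generally, let α be attainable and fix 0 < δ ≤ 1/(1+α). Then update time Õ(n^{1−αδ}) is possible with space and initialization time Õ(n^{1+(1−α)δ}). The update bound holds in the sense of (a) with Lemma 3 and in the sense of (b) with Lemma 4.*

*Proof.* At most (k − 7un − 1) + 7un < k elements of M_t lie below a finite β_−, and at least k elements are at most β_+. Hence β_− ≤ θ_t ≤ β_+ throughout the phase. A tile outside the buffer lies entirely below or entirely above this interval, so the comparison procedure is correct. The element θ_t belongs to an outer list or to a box of a buffer tile, and in the latter case the range of that box contains it. So the update finds θ_t.

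For the running time, consider a sorted matrix of sums cut into ℓ × ℓ equal square blocks. Every entry of block (I, J) is smaller than every entry of block (I+1, J+1). A given value therefore lies in the range of at most one block per diagonal, that is, of fewer than 2ℓ blocks.

It follows that O(n/u) tiles have β_− or β_+ in their range. Every other buffer tile lies inside [β_−, β_+]. This interval holds at most 7un + 1 core sums, so there are O(n/u) such tiles too. Preparing a phase thus takes time and space

O(n log n) + O(n/u)·Õ(u^{2−α}) = Õ(nu^{1−α}),

which is Õ(nu^{−α}) per update. Only two phases are stored at a time.

The buffer has O(n/g) rows of boxes. By the diagonal argument within each tile, any value lies in the range of O(n/g) of its boxes. Since g ≥ u^α, a comparison takes time

Õ((n/g)·gu^{−α} + u) = Õ(nu^{−α} + u).

The same bound covers the list accesses in one round of either halving search. There are O(log n) rounds, so it also bounds the whole update.

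Now take u = Θ(n^δ). Then u = O(n^{1−αδ}), which gives the general statement. With Lemma 4 we use a union bound over the buffer tiles and the fact that u is a fixed power of n. For δ = 1/(1+α) the update time is Õ(n^{1/(1+α)}). So Lemma 3 gives (a), and Lemma 4 gives (b), because 1/1.0055 < 0.9946. □

### 2.3 Running Time for Independent Noise

When the distribution of the data changes little, an explicit buffer suffices, provided that it may grow. Here we work with the original values, ties included. We divide time into *epochs* of n updates, number the windows of an epoch t = 0,…,n, and keep a sorted copy of window 0.

Each epoch starts with w = n. Let β_− and β_+ be the elements of ranks k − w and k + w in M_0, or −∞ and +∞ if these ranks do not exist. A balanced tree holds all elements of the current M_t in the open interval (β_−, β_+). Four counters hold the numbers of elements which are < β_−, ≤ β_−, < β_+ and ≤ β_+.

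**Update with an adaptive buffer**

1. Locate β_− and β_+ in the row and the column of the departing and of the arriving observation. Adjust the buffer and the counters, and do the same for the changes in Z.
2. While the counters show θ_t ∉ [β_−, β_+], double w, recompute β_−, β_+ and the counters, and add the newly covered elements to the buffer.
3. According to the counters, return β_−, β_+ or the buffer element of the appropriate rank.

Let F_t be the empirical distribution function of window t, and F_* that of all 2n observations involved in the epoch. Put

d = max_t sup_v |F_t(v) − F_*(v)|.

**Theorem 2.** *For any data, the amortized time per update in an epoch is O((1 + nd) log n). For i.i.d. observations, the expected amortized time is O(√n log n) and the expected space in an epoch is O(n^{3/2}), uniformly over all distributions. The same holds for infinite exchangeable sequences.*

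*Proof.* Let K_t(I) be the number of elements of M_t in I. Define K_*(I) in the same way from all 2n observations. If I is a half-line, then fixing one summand in the condition x + y ∈ I confines the other to a half-line. We replace F_t by F_* in one summand at a time and allow an error of n for Z. This gives

|K_t(I) − K_*(I)/4| ≤ Δ := 2n²d + n.

Hence K_t and K_0 differ by at most 2Δ on half-lines. If w ≥ 2Δ, then fewer than k elements of M_t lie below β_− and at least k are at most β_+, so w is not doubled again. Thus w ≤ 4Δ throughout.

The intervals (β_−, β_+) used in an epoch are nested. The last one, I, satisfies K_0(I) ≤ 2w. Writing it as a difference of half-lines, we get

K_*(I) ≤ 4(2w + 2Δ) ≤ 40Δ.

Only elements counted by K_*(I) ever enter the buffer, each at most once. Each costs O(log n) to insert and delete. Apart from this, an update costs O(log n). The start of the epoch and each of the at most log₂(4Δ/n) doublings cost O(n log n). The epoch therefore takes time O(Δ log n) and space O(Δ), which proves the first claim.

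Now let the observations x_1,…,x_{2n} be i.i.d. with distribution function F, and put

$$S_j=\sup_v\Big|\sum_{i\le j}\big(1\{x_i\le v\}-F(v)\big)\Big| .$$

This is a nonnegative submartingale. For every F, the Dvoretzky-Kiefer-Wolfowitz inequality (Massart (1990)) states that P(S_j > y√j) ≤ 2exp(−2y²). Hence E S_j² ≤ j, and Doob's inequality gives E max_{j≤2n} S_j² ≤ 8n. Since

d ≤ (2/n + 1/(2n)) max_j S_j,

we obtain E d < 8/√n. The exchangeable case follows by conditioning, using de Finetti's theorem. □

## 3 Comparative Analysis

Theorem 2 gives a larger bound than the O(log n) stated by Nunkesser et al. (2008). Their argument concludes from a zero expected displacement of the solution that the buffer need not be recomputed. However, a single update can displace the solution by order n ranks, which is the size of the whole buffer.

We need three properties of their algorithm. The buffer consists of consecutive order statistics including the solution. New elements are inserted only between its current extremes, so its range cannot grow without a recomputation. Finally, a recomputation runs the offline algorithm and takes time Ω(n).

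**Proposition 1.** *Fix a positive integer C. For i.i.d. standard normal observations, the algorithm of Nunkesser et al. (2008) with buffer size at most Cn needs expected amortized time Ω(n) per update of the Q_n.*

*Proof.* Fix a time t and let v be the distance of rank k′ − Cn in the window. Almost surely the distances are distinct, so v lies below the whole buffer. As n grows, v tends in probability to √2·Φ^{−1}(5/8) = 0.4506…. Note that 1 − Φ(1.54) < 0.07 and 2Φ(0.34) − 1 > 0.25. By the Glivenko-Cantelli theorem, the following statements hold with probability 1 − o(1):

- 0.44 ≤ v ≤ 0.46;
- every point x with |x| ≥ 2 has at most 0.07n observations of the window within distance v;
- every point x with |x| ≤ 0.1 has at least 0.25n such observations.

Put L = 6C. With a positive probability not depending on n, the L oldest observations have absolute value at least 2 and the next L arrivals have absolute value at most 0.1. If all these events occur, then after L updates the number of distances at most v is at least

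k′ − Cn − 0.07nL + (0.25n − L)L = k′ + 0.08Cn − L².

For large n this is at least k′. The solution is then at most v, so the buffer must have been recomputed. Thus every block of L updates contains a recomputation with probability bounded away from zero. □

The algebraic tools behind Theorem 1 are heavy, but some such tool is unavoidable. The 3SUM problem asks whether three sets A, B, C of N integers contain elements with a + b = c. No algorithm with an exponent below 2 was known before Alman and Vassilevska Williams (2026).

**Proposition 2.** *Let τ ≥ 0. If the Q_n of arbitrary data can be maintained exactly with initialization time O(n^{1+τ}) and amortized update time O(n^τ), then 3SUM can be solved in time Õ(N^{1+τ}).*

*Proof.* After translating the sets, assume that all their elements and all sums a + b lie in (0, R). Put H = 10NR. Choose T = Θ(N log N) large enough and let n = 4(T + 4N). The initial window contains

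- T *controls* 10H + sR with s = N, as its oldest observations;
- the *anchors* 11H + iR for i = 1,…,2N;
- the values H + a for a ∈ A and −b for b ∈ B;
- p copies of 20H, with the remaining places filled by 30H, 40H, ….

Controls will always have an integer parameter 0 ≤ s ≤ 2N. The only distances in (H, H+R) are then the numbers H + a + b. Let K be the number of distances at most H, and put r = k′ − K. Whenever 1 ≤ r ≤ N², the Q_n equals H plus the rth smallest element of A + B.

We have K < k′ for p = 0 and K ≥ k′ for p = n/2 + 1. Increasing p by one changes K by less than n. So we can choose p with 1 ≤ r ≤ n.

A control with parameter s is within distance H of all other controls, of exactly s anchors, and of nothing else. Each of the first T updates can therefore change r by any chosen integer in [−N, N], by replacing an initial control with a new one. After O(log N) updates we have r = 1. We then pass through the ranks of A + B in blocks of N. Each c ∈ C is located by binary search in the first block whose last element is at least c, if there is one. This decides the instance with O(N log N) updates. □

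In particular, an exponent τ substantially below 0.921 would improve the fastest 3SUM algorithm known to us, which takes randomized time O(N^{1.921}) (arXiv:2612.10907).

## 4 Conclusions

The exact Q_n and Hodges-Lehmann estimators can be updated in polynomially sublinear worst case time, whatever shifts, trends, ties or outliers the data contain. This is possible deterministically. It remains possible in space O(n^{1+δ}) for every δ > 0, with a saving in the time exponent which depends on δ. The result is asymptotic, since the constants inherited from Lemma 2 are far too large for practical use.

The adaptive buffer needs only balanced trees and gives expected amortized time O(√n log n) for i.i.d. data. We have shown that the earlier algorithm does not achieve logarithmic time in that setting. Whether some other algorithm does remains open.
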